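\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\phi}{\varphi}
\newcommand{\Sig}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Trec}{\T_{\rm rec}}
\newcommand{\Tun}{\T_{\rm uniq}}
\newcommand{\Mrec}{\M_{\rm rec}}
\newcommand{\Lex}{\mathcal{L}^+}
\newcommand{\Lun}{\mathcal{L}_{\rm uniq}}
\newcommand{\sol}{\mathit{sol}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\cost}{\mathit{cost}}

\title{Causal Models and Closest Worlds,\\ One Equation at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
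\citet{Halpern13} compared causal models with closest-world structures, over
finite signatures and for unnested counterfactuals whose antecedents are
conjunctions of variable settings. He showed that recursive models and
recursive structures are equally expressive, and that, with three binary
endogenous variables, models with unique solutions are incomparable to
counterfactual structures. A short and complete proof of these results is
given. Both directions of the equivalence come from one observation: if
solutions and closest worlds are unique, and they agree whenever all but one of
the variables are set, then they always agree. A suitable closeness order is
obtained by charging $2^{-i}$ for violating the $i$th equation. The
counterexample for nonrecursive models is verified by symmetry, with no
enumeration of assignments.
\end{abstract}

\section{Introduction}

There are two standard ways to decide what would happen if $X$ were $x$.
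Following \citet{Stalnaker68} and \citet{Lewis73}, we can look at the closest
worlds where $X=x$. Following \citet{Pearl00}, we can replace the structural
equation for $X$ by $X=x$ and solve. \citet{GP98} compared the two approaches by
way of their axioms. \citet{Halpern13} found a gap in that comparison and
worked with the models directly. His setting, which I keep, has finitely many
variables with finite ranges, no nested counterfactuals, and only conjunctions
of settings as antecedents. His main result has two parts. First, every
recursive (that is, acyclic) causal model can be turned into a recursive
counterfactual structure satisfying the same formulas, and conversely. Second,
if we ask only that the equations have unique solutions, then, for three binary
endogenous variables, each semantics validates a formula that the other does
not.

Halpern's proof of the first part uses two separate constructions, and in each
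the essential verification is left to the reader. In one direction, he
prescribes the closest world for every intervention and asserts that a single
total order meets all the prescriptions. In the other, he defines equations by
induction along the order of the variables, and it remains to show that their
solutions are the closest worlds. \citet{HP24} later spelled out a closeness
order, in a decision-theoretic setting that must also accommodate indifference.
Their order is specified by two clauses about where worlds first disagree with
each other and with the actual world. They establish its properties by case
analysis, and rely on Halpern's theorem to return to causal models. For the
second part, Halpern checks unique solvability by going through the candidate
solutions.

In this paper I show that little of this work is needed. It is enough to compare
the two semantics on interventions that leave \emph{one} variable free, because
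a world that is closest in a set is closest in every subset containing it
(Lemma~\ref{lem:local}). Given a structure, this tells us what the equations
must be, and all that is left is to see that they are recursive. Given
equations, all that is left is to order the worlds so that correcting one
variable always brings us closer, and a geometric series does that. The same
lemma thus serves for both directions, and we never have to follow the effect
of a general intervention through a closeness order. For the second part I keep
Halpern's example, but write its equations as one symmetric rule, from which
unique solvability follows in a few lines. No result from the literature is
assumed.

The ingredients have precedents. \citet{HPass25} use agreement on single
equations in their definition of correspondence between a structure and a
recursive model, and cite Halpern's theorem to pass from correspondence to
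agreement on formulas. The argument for Lemma~\ref{lem:local} is the one showing
that an optimum of a potential function is a Nash equilibrium
\citep{MS96,Voorneveld00}. The idea that early violations of the laws should
count most goes back to \citet{Lewis79}; \citet{Huber13} relates Lewis's
priorities to structural equations. Priority for earlier variables also
underlies the order of Halpern and Piermont, and the fact that an acyclic
network of conditional preferences is consistent with a total order
\citep{BBDHP04}. What I add is the use of these ideas to shorten the proof.

Section~\ref{sec:review} recalls the definitions, Section~\ref{sec:main}
contains the proof, and Section~\ref{sec:discussion} discusses what the lemma
says about nonrecursive models.

\section{The two semantics: a review}\label{sec:review}

The definitions are those of \citet{Halpern13}, in somewhat lighter notation.

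\subsection{Causal models}

A \emph{signature} $\Sig=(\U,\V,\R)$ consists of finite sets $\U$ and $\V$ of
exogenous and endogenous variables, and a finite nonempty range $\R(X)$ for each
variable $X$. A \emph{context} $u$ assigns values to the variables in $\U$, a
\emph{state} $v$ assigns values to the variables in $\V$, and an
\emph{intervention} $a$ assigns values to some (possibly none) of the variables
in $\V$. I write $v_{-X}$ for the intervention that sets every endogenous
variable other than $X$ to its value in $v$.

A \emph{causal model} $T$ has, for each $X\in\V$, a function $F_X$ that
determines a value of $X$ from the values of all the other variables. A state
$v$ satisfies the equation for $X$ in context $u$ if $v(X)=F_X(u,v_{-X})$. It is
a \emph{solution under $a$} if it extends $a$ and satisfies the equation for
every variable that $a$ does not set. Let $\T$ be the class of all causal models
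over $\Sig$. Let $\Tun$ consist of those with exactly one solution, denoted
$\sol_{T,u}(a)$, for every $u$ and $a$.

A model is \emph{recursive} if $\V$ can be totally ordered so that $F_X$ is
independent of $Y$ whenever $X$ precedes $Y$. Let $\Trec$ be the class of
recursive models. Solving for the variables in order shows that
$\Trec\subseteq\Tun$, and that setting a variable does not affect the values of
earlier variables.

\paragraph{Syntax and semantics:}
The language $\Lex$ consists of the Boolean combinations of formulas $[a]\psi$,
where $a$ is an intervention and $\psi$ is a Boolean combination of primitive
propositions $X=x$, with $X\in\V$ and $x\in\R(X)$. In the sublanguage $\Lun$,
each such $\psi$ is a single primitive proposition. We have
$(T,u)\models[a]\psi$ if $\psi$ holds in every solution under $a$ in context
$u$; Boolean connectives are treated as usual. The formula
$\langle a\rangle\psi$ abbreviates $\neg[a]\neg\psi$.

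\subsection{Counterfactual structures}

A \emph{counterfactual structure} $M$ has a finite set $\Omega$ of worlds, each
carrying a truth assignment to the primitive propositions. For each world $w$,
it has a set $\Omega_w\subseteq\Omega$ and a strict partial order $\prec_w$ on
$\Omega_w$ with least element $w$. The \emph{closest} worlds to $w$ with a given
property are the $\prec_w$-minimal worlds in $\Omega_w$ with that property.
Reading an intervention as the conjunction of its settings, we have
$(M,w)\models[a]\psi$ if $\psi$ holds at all the closest worlds to $w$
satisfying $a$. In particular, $[\emptyset]\psi$ just says that $\psi$ holds at
$w$.

Let $\M$ be the class of all counterfactual structures. A structure is
\emph{full} if the truth assignment of every world is that of a state, and every
state occurs in every $\Omega_w$. (Several worlds may have the same state.) Let
$\M_f$ consist of the full structures, and $\M_f^+$ of the full structures in
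which every $\prec_w$ is total. In a structure in $\M_f^+$, there is exactly one
closest world to $w$ satisfying $a$; call its state $\cl_w(a)$.

A structure in $\M_f^+$ is \emph{recursive} if $\V$ can be totally ordered so
that
\begin{equation}\label{eq:rec}
\cl_w(a;\,Y=y)(X)=\cl_w(a)(X)
\end{equation}
for all worlds $w$ and values $y$, whenever $X$ precedes $Y$ and $a$ sets
neither $X$ nor $Y$. Let $\Mrec$ be the class of recursive structures.

A formula is \emph{valid} in a class of models or structures if it is true in
all its members, at all contexts or worlds. Two classes are \emph{incomparable}
with respect to a language if each validates a formula of the language that the
other does not.

\section{Relating the two semantics}\label{sec:main}

Theorem~\ref{thm:forward} through Corollary~\ref{cor:incomp} below give
Halpern's results 3.4--3.8, in the same order. I begin with the lemma that
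underlies both translations.

\begin{lemma}\label{lem:local}
Let $T\in\Tun$ and $M\in\M_f^+$, and suppose that the context $u$ and the world
$w$ are such that
\begin{equation}\tag{$*$}\label{eq:local}
\cl_w(v_{-X})(X)=F_X(u,v_{-X})
\quad\text{for all states $v$ and all $X\in\V$.}
\end{equation}
Then $\cl_w(a)=\sol_{T,u}(a)$ for every intervention $a$. Consequently, $(T,u)$
and $(M,w)$ satisfy the same formulas of $\Lex$.
\end{lemma}

\begin{proof}
Let $t$ be the closest world to $w$ satisfying $a$, let $v$ be its state, and
let $X$ be a variable that $a$ does not set. Every world satisfying $v_{-X}$
satisfies $a$, and $t$ is one of them. So $t$ is also the closest world
satisfying $v_{-X}$, and \eqref{eq:local} gives $v(X)=F_X(u,v_{-X})$. Thus $v$
is a solution under $a$, and there is only one. It follows that both semantics
evaluate $[a]\psi$ by evaluating $\psi$ at $v$, so they agree on these formulas
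and on their Boolean combinations.
\end{proof}

Now suppose that $T\in\Trec$, and list $\V$ as $X_1,\ldots,X_n$ in an order
witnessing this. Define
\[
\cost_{T,u}(v)\;=\sum_{i\,:\;v(X_i)\,\ne\,F_{X_i}(u,\,v_{-X_i})}2^{-i}.
\]
This function has two properties.
\begin{enumerate}
\item[(i)] The only state of cost $0$ is $\sol_{T,u}(\emptyset)$.
\item[(ii)] Among the states extending $v_{-X_i}$, the one that satisfies the
equation for $X_i$ is strictly the cheapest.
\end{enumerate}
The first is immediate. For the second, these states all violate the same
equations among the first $i-1$, since those equations do not involve $X_i$,
and the equations after the $i$th cost less than $2^{-i}$ altogether.

The worlds of the structure $M_T$ are the pairs $(u,z)$, where $u$ is a context
and $z$ is a state; the state of the world $(u,z)$ is $z$. Let
$w_u=(u,\sol_{T,u}(\emptyset))$. Every world needs an order centered on itself,
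so for $w=(u,z)$ let $T^w$ be $T$ if $w=w_u$, and otherwise let $T^w$ be the
model with the constant equations $X=z(X)$. In either case $T^w$ is recursive
with respect to $X_1,\ldots,X_n$, and $\sol_{T^w,u}(\emptyset)=z$. Let
$\Omega_w$ consist of the worlds $(u,v)$ with the same context as $w$, and let
$\prec_w$ list them by increasing $\cost_{T^w,u}(v)$, breaking ties
arbitrarily.\footnote{If total orders on all of $\Omega$ are wanted, append the
remaining worlds to the end of the list. They are never closest for any
intervention.}

\begin{theorem}\label{thm:forward}
If $T\in\Trec$, then $M_T\in\Mrec$, and for every context $u$, $(T,u)$ and
$(M_T,w_u)$ satisfy the same formulas of $\Lex$.
\end{theorem}

\begin{proof}
Let $w=(u,z)$ be any world. Every state occurs in $\Omega_w$, and by (i), $w$ is
first in the total order $\prec_w$. So $M_T\in\M_f^+$. By (ii), \eqref{eq:local}
holds for $T^w$, $u$, and $w$, so Lemma~\ref{lem:local} gives
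$\cl_w=\sol_{T^w,u}$. Since setting a variable in $T^w$ does not affect earlier
variables, \eqref{eq:rec} holds, and $M_T\in\Mrec$. At $w=w_u$ we have $T^w=T$,
and the lemma gives the agreement on formulas.
\end{proof}

For the converse, given $M\in\Mrec$ and a world $w$, we take \eqref{eq:local} as
the definition of the equations. That is, $T_{M,w}$ is the model in which
$F_X(u,v_{-X})=\cl_w(v_{-X})(X)$ for every context $u$.

\begin{theorem}\label{thm:backward}
If $M\in\Mrec$ and $w$ is a world of $M$, then $T_{M,w}\in\Trec$, and for every
context $u$, $(T_{M,w},u)$ and $(M,w)$ satisfy the same formulas of $\Lex$.
\end{theorem}

\begin{proof}
Suppose that $X$ precedes $Y$ in the order of the variables for $M$, and let $a$
be the restriction of $v$ to $\V-\{X,Y\}$. By \eqref{eq:rec},
$F_X(u,v_{-X})=\cl_w(a)(X)$, which does not depend on $v(Y)$. So
$T_{M,w}\in\Trec\subseteq\Tun$, and Lemma~\ref{lem:local}
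applies.\footnote{The objects in these two theorems are the ones that Halpern
asks for. The structure $M_T$ meets his specification, since
$\cl_{w_u}=\sol_{T,u}$. The model $T_{M,w}$ equals his, since by \eqref{eq:rec}
the variables after $X$ can be dropped from $v_{-X}$ one at a time.}
\end{proof}

\begin{corollary}\label{cor:equiv}
The same formulas of $\Lex$, and hence of $\Lun$, are valid in $\Trec$ and in
$\Mrec$.
\end{corollary}

\begin{proof}
Theorems~\ref{thm:forward} and~\ref{thm:backward} turn a counterexample in
either class into a counterexample in the other.
\end{proof}

I now turn to nonrecursive models. Let $\Sig_3$ be a signature whose endogenous
variables are exactly $X_1,X_2,X_3$, each with range $\{0,1\}$, and read
subscripts modulo $3$. Consider the formulas
\begin{align*}
\phi&\;=\;\textstyle\bigwedge_i\,[X_i=1](X_{i+1}=1\land X_{i-1}=0),\\
\lambda&\;=\;\textstyle\bigl(\bigwedge_i\,[X_i=1](X_{i+1}=1)\bigr)
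\Rightarrow[X_1=1](X_3=1).
\end{align*}
The first is Halpern's. The second is an instance of the rule Loop of
\citet{KLM90}; I include it because its validity does not require fullness. The
first half of the next proof is essentially Halpern's minimal-world argument.

\begin{theorem}\label{thm:cycle}
Over any signature in which they are formulas, $\lambda$ is valid in $\M$, and
$\neg\phi$ is valid in $\M_f$ and $\Trec$. Over $\Sig_3$, there is a model in
$\Tun$ that satisfies $\phi\land\neg\lambda$.
\end{theorem}

\begin{proof}
Suppose that the antecedent of $\lambda$ holds at $w$, and let $t$ be a closest
world satisfying $X_1=1$. Choose a closest world $t'$ satisfying
$\bigvee_i X_i=1$ such that $t'=t$ or $t'\prec_w t$. If $t'$ satisfies $X_i=1$,
then it is a closest such world, so it satisfies $X_{i+1}=1$. Hence all three
variables are $1$ at $t'$. This rules out $t'\prec_w t$, so $t=t'$ satisfies
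$X_3=1$, and $\lambda$ is valid. In a full structure such a world $t$ exists,
and $\phi$ would make both $X_3=1$ and $X_3=0$ true there. So $\neg\phi$ is
valid in $\M_f$, and by Theorem~\ref{thm:forward} in $\Trec$.

For the last claim, take the following equations in every context (they are
Halpern's three tables in closed form):
\[
X_i=1\quad\text{iff}\quad X_{i-1}=1\text{ and }X_{i+1}=0.
\]
With no intervention, $(0,0,0)$ is a solution. It is the only one, since a $1$
anywhere would propagate around the cycle, and $(1,1,1)$ is not a solution. Now
suppose that an intervention sets $X_i$. Setting it to $0$ reduces the equation
for $X_{i+1}$ to $X_{i+1}=0$, and setting it to $1$ reduces the equation for
$X_{i-1}$ to $X_{i-1}=0$. Either way, whatever else is set, two variables are
given by constants, and the third is either set or determined by those two. So
the model is in $\Tun$. Setting just $X_i=1$ gives $X_{i-1}=0$ and then
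$X_{i+1}=1$, so $\phi$ is true and $\lambda$ is false.
\end{proof}

\begin{corollary}\label{cor:incomp}
Over $\Sig_3$, each of $\M$, $\M_f$, and $\M_f^+$ is incomparable to $\Tun$ with
respect to $\Lun$, and incomparable to $\T$ with respect to $\Lex$.
\end{corollary}

\begin{proof}
The formula $\lambda\in\Lun$ is valid in all three classes of structures, but
not in $\Tun$ or $\T$. For the other direction, let $\alpha$ be
$\bigwedge_i X_i=1$, and consider the following instance of Halpern's general
form of the reversibility axiom:
\[
\bigl(\langle X_1=1\rangle\alpha\land\langle X_2=1\rangle\alpha\bigr)
\Rightarrow\langle\emptyset\rangle\alpha.
\]
It is valid in $\T$: if $(1,1,1)$ satisfies the equations other than the first,
and also the equations other than the second, then it satisfies them all. It
fails at $w=(0,0,0)$ in any structure in $\M_f^+$ whose worlds are the eight
states and in which $(1,1,1)$ comes directly after $w$ in $\prec_w$. Finally,
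replacing each $\langle a\rangle\alpha$ by $\bigwedge_i[a](X_i=1)$ gives a
formula of $\Lun$ that is equivalent to this one in both $\Tun$ and $\M_f^+$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Lemma~\ref{lem:local} does not assume recursiveness, so it also explains where
the correspondence stops. Given a model $T$ and a context $u$, say that $v'$ is
a \emph{correction} of $v$ if $v$ violates the equation for some variable $X$,
and $v'$ results from $v$ by changing the value of $X$ to $F_X(u,v_{-X})$.

\begin{proposition}\label{pro:char}
Let $T\in\Tun$, and let $u$ be a context. There are a structure $M\in\M_f^+$ and
a world $w$ such that $(M,w)$ and $(T,u)$ satisfy the same formulas of $\Lex$
iff there is no cycle of corrections.
\end{proposition}

\begin{proof}
Agreement on formulas implies \eqref{eq:local}. So if $v'$ is a correction of
$v$, then the closest world with state $v'$ is strictly closer than the closest
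world with state $v$, and there can be no cycle. Conversely, if there is no
cycle, list the states so that each comes after all its corrections. Take the
states as worlds, let $w$ be the first, and let $\prec_w$ be the list. Give
every other world any total order in which it comes first. Among the states
extending $v_{-X}$, the one satisfying the equation for $X$ is a correction of
all the others. So \eqref{eq:local} holds, and Lemma~\ref{lem:local} applies.
\end{proof}

In a recursive model there is no cycle, because corrections lower the cost. In
the model of Theorem~\ref{thm:cycle}, the six states other than $(0,0,0)$ and
$(1,1,1)$ form one. Proposition~\ref{pro:char} is the counterpart of the
characterization of best-response potentials by the absence of cycles
\citep{Voorneveld00}, and the role of cycles in the present setting is already
known. \citet{ZLC13} observed that unique solutions exclude mutual
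counterfactual dependence, but not longer cycles. Following work of
\citet{Zhang13}, \citet{FZ23} characterized the causal models that have a
closest-world semantics, including models whose solutions are not unique; for
Stalnaker's semantics, their condition is unique solvability together with the
absence of cycles of counterfactual dependence.\footnote{I rely only on the
stated results of Fang and Zhang, and make no comparison with their proofs.} The
point of the formulation above is that only one equation has to be examined at a
time.

\end{document}
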